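# When Isotropic Nonconvex Regularization Segments an Image: Sharp Conditions for Global Minimizers on Fine Periodic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Least squares regularized by a concave potential $\varphi$ of the Euclidean norm of the forward-difference gradient is expected to return segmented images. We determine when this holds uniformly in the resolution. We study limits, under mesh refinement, of global minimizers with values in $[0,1]$ on periodic grids in dimension $d\ge2$. The potential is increasing, strictly concave, and has a monotone second derivative. All limits have their entire variation on edges if and only if $\varphi''(0^+)=-\infty$. If $|\varphi''(t)|$ is comparable to $t^{-\gamma}$ near zero, then the number of gray levels has a data-independent bound for every regularization parameter if and only if $\gamma\ge1/3$. If $\varphi''$ is bounded, we exhibit smooth low-contrast denoising data whose global minimizers converge to the smooth total variation solution. We also give an inequality, with the best constant, that restricts such smooth variation. Segmentation can thus fail for the very potentials used in fast continuation algorithms.

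**Index Terms**—Finite differences, image restoration, isotropic regularization, nonconvex nonsmooth minimization, segmentation, total variation.

## I. INTRODUCTION

An image $f$ observed through a linear operator $H$ and corrupted by noise is commonly estimated from the data $g$ by minimizing

$$\|Hf-g\|_2^2+\beta\sum_i\varphi(|\mathrm D_if|).\tag{1}$$

Here $\mathrm D_if$ is the vector of forward differences at pixel $i$, $|\cdot|$ is the Euclidean norm, and $\varphi$ is a potential function (PF). The choice $\varphi(t)=t$ gives total variation (TV) regularization [13]. Concave PFs make the minimization much harder. They are used because the result is expected to consist of constant regions separated by sharp contours.

### A. Choice of Energy: The Segmentation Question

When $\varphi$ acts on each scalar difference separately, this expectation is supported by lower bounds on the nonzero differences of minimizers [4], [11]. Nikolova, Ng and Tam [12] turned to the isotropic energy (1). They concluded that its minimizers are segmented for every $H$, and they designed fast algorithms for PFs with $\varphi'(0^+)$ and $\varphi''(0^+)$ finite.

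However, the edge threshold in [12, Th. 2] depends on the minimizer itself, through its smallest nonzero gradient and its number of edge pixels. Zeng and Wu [15] developed a lower bound theory for (1), again on a fixed grid. A threshold that shrinks with the mesh cannot distinguish a segmented image from a finely sampled smooth one.

Bounds on the number of regions are known for a continuous model on an interval. Giga *et al.* [7] proved that minimizers have finitely many jumps when the data are continuous, for jump costs such as $t/(1+t)$; see also [8]. Continuous versions of nonconvex TV are discussed in [10]. These works prescribe the cost of an edge. In (1), that cost is produced by the grid. For convex TV, forward differences are known to blur oblique edges [3], [5]. We show that the competition between this blur and the concavity of $\varphi$ decides whether (1) segments.

There are two contributions. Section II gives conditions on $\varphi$ that force segmentation in the fine-grid limit, for all uniformly bounded operators and data. Section III shows that these conditions are sharp. In particular, for every PF of our class with bounded second derivative, there are data for which a fixed fraction of all pixels of every global minimizer have a nonzero gradient of the order of the mesh size. Section IV concludes, and the proofs are in the Appendix.

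## II. PROPERTIES OF THE MINIMIZERS ON FINE GRIDS

Let $d\ge2$, $\Omega=(\mathbb R/\mathbb Z)^d$, $h=1/n$ and $I=(\mathbb Z/n\mathbb Z)^d$. We identify $f\in\mathbb R^I$ with the function equal to $f_i$ on $h(i+[0,1)^d)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and for that of the data space. Put $\mathrm D_i^jf=f_{i+e_j}-f_i$ and

$$J_n(f)=\|H_nf-g_n\|^2+\beta\,\Phi_n(f),\qquad \Phi_n(f)=h^{d-1}\sum_{i\in I}\varphi(|\mathrm D_if|).\tag{2}$$

This is (1), normalized so that a contour of given physical size and contrast has a cost of order one. The parameter $\beta>0$ does not depend on $n$. We always assume the following.

**H1:** $\varphi$ is continuous on $[0,\infty)$ with $\varphi(0)=0$, and $\mathcal C^2$ on $(0,\infty)$ with $\varphi'>0$. The function $\kappa=-\varphi''$ is positive and nonincreasing.

**H2:** $H_n$ is a linear map of norm at most one from $L^2(\Omega)$ to a Hilbert space, and $\sup_n\|g_n\|<\infty$.

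Some statements also use the following assumption.

**H3:** For some $\gamma\in[0,2)$, the function $t^\gamma\kappa(t)$ lies between two positive constants on $(0,1]$.

We set $\alpha=\varphi'(0^+)$ and $\kappa_0=\kappa(0^+)$, both in $(0,\infty]$. Note that $\kappa_0<\infty$ implies $\alpha<\infty$. Table I lists examples. Its first three rows are the PFs (f1)–(f3) of [12].

**TABLE I.** PFs satisfying H1 and H3, and the behavior established below

| PF | $\gamma$ | Limits of global minimizers |
|---|---|---|
| $t^p$, $0<p<1$ | $2-p$ | boundedly many gray levels |
| $at/(1+at)$ | $0$ | can be smooth and nonconstant |
| $\log(1+at)$ | $0$ | can be smooth and nonconstant |
| $\int_0^t(1+s^{1-\gamma})^{-1}ds$ | $\frac13\le\gamma<1$ | boundedly many gray levels |
| $\int_0^t(1+s^{1-\gamma})^{-1}ds$ | $0<\gamma<\frac13$ | vary only by jumps; no bound on the number of levels for small $\beta$ |

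Let $\hat f_n$ be a global minimizer of $J_n$ over $[0,1]^I$. This includes every unconstrained global minimizer with values in $[0,1]$. We have $J_n(\hat f_n)\le\|g_n\|^2$ and $\varphi(t)\ge ct$ on $[0,\sqrt d]$. Hence $(\hat f_n)$ is bounded in $BV(\Omega)$ and precompact in $L^2(\Omega)$. A *limit image* is the limit $u$ of a subsequence.

For $u\in BV(\Omega)$, let $S_u$ be the jump set, $u^-<u^+$ the two traces on it, $[u]=u^+-u^-$, and $\nu_u$ the direction of the measure $Du$ [1]. Off $S_u$ we identify $u$ with its approximate limit. The restriction $\tilde Du$ of $Du$ to $\Omega\setminus S_u$ is the *diffuse variation*. Thus $\tilde Du=0$ means that $u$ varies only across edges.

### A. The Cost of a Faint Edge

A flat edge with contrast $\delta$ and unit normal $\nu$ can be spread over many pixels. Optimizing its profile gives the cost per unit area

$$\psi(\delta,\nu)=\inf_F\int_{\mathbb R}\varphi\Big(\delta\,\big|\big(F(s+\nu_j)-F(s)\big)_{j=1}^d\big|\Big)\,ds,\tag{3}$$

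where $F$ is smooth, nondecreasing, equal to $0$ near $-\infty$ and equal to $1$ near $+\infty$. The function $\psi$ is upper semicontinuous, locally bounded, concave in $\delta$ and even in $\nu$.

Let $P(\nu)$ be the length of the projection of $(\nu_1^2,\dots,\nu_d^2)$ onto $\nu^\perp$. Then $P\le1$, and in the plane

$$P(\nu)=|\nu_1\nu_2(\nu_1-\nu_2)|.$$

**Lemma 1:** Let $\alpha<\infty$. Then $G(\delta,\nu)=\alpha\delta-\psi(\delta,\nu)$ is nonnegative and convex in $\delta$. Moreover:

i) We have
$$\liminf_{\delta\searrow0}\frac{G(\delta,\nu)}{\delta^3}\ge\Gamma(\nu):=\frac{\kappa_0^2}{24\,\alpha P(\nu)^2},$$
where $\Gamma(\nu)=\infty$ if $\kappa_0=\infty$ or $P(\nu)=0$.

ii) If $\kappa(t)\ge ct^{-1/3}$ near zero, then $G(\delta,\nu)\ge c'\delta^2$ for all $\delta\le1$ and all $\nu$, with $c'>0$.

The proof is in Appendix A. The exponent $1/3$ can be understood as follows. An edge spread over $w$ pixels pays about $\delta/w^2$ to the grid and gains about $\kappa(\delta/w)\delta^2/w$ from concavity. At $w\approx\delta^{-1/2}$ the payment is of order $\delta^2$. The gain matches it when $\kappa(\delta^{3/2})\approx\delta^{-1/2}$.

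### B. Edges and Regions

**Theorem 1:** Let H1 and H2 hold, and let $u$ be a limit image.

i) If $\kappa_0=\infty$, then $\tilde Du=0$.

ii) If $\kappa_0<\infty$, then for all $0\le a<b\le1$,

$$\frac{\beta\kappa_0^2}{2\alpha}\int_{\{a<u<b\}}\frac{d|\tilde Du|}{P(\nu_u)^2}\ \le\ \big|\{a<u<b\}\big|.\tag{4}$$

iii) If there is a compact operator $H$ such that $\|H_nv\|\to\|Hv\|$ for every $v\in L^2(\Omega)$, then $\tilde Du=0$, whatever the value of $\kappa_0$.

The proof is in Appendices B and C. Statement iii) covers convolution with an integrable kernel of fixed physical size. In the plane, (4) forbids diffuse variation in the two axis directions and in one diagonal direction. In the other directions it only limits an average of the slope.

An image that varies only by jumps can still have infinitely many regions. The next theorem, proved in Appendix D, gives a finite segmentation. A set of finite perimeter is *indecomposable* if it cannot be split into two sets of positive measure whose perimeters add up to its own.

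**Theorem 2:** Let H1, H2 and H3 hold with $\gamma\ge1/3$. There is $C$, depending only on $\varphi$ and $d$, such that every limit image $u$ takes at most

$$N=C(1+\beta^{-d})$$

values, up to a null set. The set $\{0<u<1\}$ is a disjoint union of at most $N$ indecomposable regions on which $u$ is constant. Each region $A$ satisfies

$$|A|\ge1/N,\qquad \operatorname{Per}(A)\le C|A|/\beta .$$

*Remark 1:* By compactness, Theorem 2 has a finite-resolution form. Fix $\beta$, a bound on $\|g_n\|$, and $\varepsilon>0$. On every sufficiently fine grid, for all admissible operators and data, every global minimizer is within $\varepsilon$ in $L^2$ of an image as in the theorem.

## III. MINIMIZERS THAT ARE NOT SEGMENTED

In this section $H_n$ is the identity and $\alpha<\infty$.

### A. The Data

Fix a smooth unit vector field $\nu$ on $\Omega$ with $P(\nu(x))>0$ everywhere, and a smooth function $Z$ with $|Z|\le1$. Put $z=Z\nu$. Let $U$ be smooth and nonconstant, with

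$$\nabla U=|\nabla U|\,z,\qquad\text{and set}\qquad g=U-\frac{\beta\alpha}2\operatorname{div}z .\tag{5}$$

These are the optimality conditions for the convex problem: $U$ is the minimizer of $\|v-g\|^2+\beta\alpha|Dv|(\Omega)$.

Let $g_n$ and $U_n$ be the samples of $g$ and $U$ at the points $hi$. Both will take values in $[0,1]$. Clipping an image to the range of $g$ decreases $J_n$. So $\hat f_n$ takes values in that range, and it is also an unconstrained global minimizer.

For an array $(a_i)$, write $\langle a\rangle=h^{d-1}\sum_ia_i$. Define

$$t_i=|\mathrm D_i\hat f_n|,\qquad w=\hat f_n-U_n,\qquad X=\langle t^2\rangle,$$

$$B=\langle t-z\cdot\mathrm D\hat f_n\rangle\ge0,\qquad \Lambda=\max_\Omega\frac{|\nabla U|}{P(\nu)^2}.$$

The quantity $X$ measures what can be gained from concavity, and $B$ measures the excess in total variation. The next lemma bounds the first by the second. It relies on the Euclidean coupling of the forward differences and is proved in Appendix E.

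**Lemma 2:** Let $\|\hat f_n-\frac12\|_\infty+\|U-\frac12\|_\infty\le M\le1$ and $0<\eta<1$. Then

$$(1-\eta)X\le\sqrt{8(\Lambda+CM)B}\;\|w\|+C_\eta MB+C\|\nabla\nu\|_\infty\|w\|^2+O(h).\tag{6}$$

Here $C$ depends only on $d,\nu,Z$, and $C_\eta$ depends also on $\eta$. The constant in $O(h)$ is independent of $n$ and $M$.

### B. Bounded Second Derivative

**Theorem 3:** Let H1 hold with $\kappa_0<\infty$. Fix $\nu$ and $Z$ as above, and $\theta\in(0,1)$. There is $M_0>0$ with the following property. Suppose that (5) holds, that $\beta\le M_0$ and $\|U-\frac12\|_\infty\le M_0$, and that

$$\frac{\beta\kappa_0^2}{2\alpha}\,\frac{|\nabla U|}{P(\nu)^2}\le\theta\quad\text{on }\Omega .\tag{7}$$

Then all global minimizers satisfy $\|\hat f_n-U\|=O(n^{-1/2})$. Furthermore, there are $c,C>0$ such that, for all large $n$,

$$\#\Big\{i\in I:\ \frac cn\le|\mathrm D_i\hat f_n|\le\frac Cn\Big\}\ \ge\ c\,n^d .\tag{8}$$

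The proof is in Appendix F.

*Example 1:* Take $\nu=(e_1-e_2)/\sqrt2$, so that $P(\nu)^2=1/2$. Let $Z$ and $U$ be $1$-periodic functions of $s=x_1-x_2$, with $Z=1$ on $[0,\frac14]$ and $Z=-1$ on $[\frac12,\frac34]$. Let $U$ be nondecreasing on the first interval, nonincreasing on the second, and constant on each of the remaining two. Then (5) holds.

For any $\beta\le M_0$, we can choose the two ramps short enough that $\|U-\frac12\|_\infty\le M_0$ and that (7) holds, with equality on a nonempty set $\{a<U<b\}$. The left side of (4) is then $\theta$ times the right side. Since $\theta<1$ is arbitrary, **the constant in (4) is optimal**. Small smooth perturbations of the function $s$, with $\nu=\nabla s/|\nabla s|$, give examples with curved level sets.

*Remark 2:* The experiments of [12] use $\varphi(t)=at/(1+at)$. For this PF, (7) reads $2\beta a^3|\nabla U|\le\theta P(\nu)^2$. On the data of Theorem 3, even exact global minimization returns, in the limit, the TV solution from which the continuation of [12] starts.

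### C. The Critical Exponent

Fix $\nu$ and $Z$ as in Example 1. Fix also a smooth nonconstant $U_0$ with the monotonicity described there and with $|U_0|\le1$. Let $g^\sigma$ be the data (5) for $U=\frac12+\sigma U_0$.

**Theorem 4:** Let H1 hold, and let $\kappa(t)=o(t^{-1/3})$ as $t\searrow0$. Fix a sufficiently small $\beta>0$. For any choice of limit images $u^\sigma$ for the data $g^\sigma$,

$$\frac{u^\sigma-\frac12}{\sigma}\to U_0\quad\text{in }L^2(\Omega)\text{ as }\sigma\searrow0 .$$

In particular, the number of gray levels of $u^\sigma$ tends to infinity, although the data are bounded in every $\mathcal C^k$.

The proof is in Appendix G. The four theorems together give the following classification.

**Corollary 1:** Let $\varphi$ satisfy H1, and let the operators and data range over all sequences satisfying H2.

i) We have $\tilde Du=0$ for all $\beta>0$ and all limit images if and only if $\varphi''(0^+)=-\infty$.

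ii) Assume also H3. The number of gray levels of limit images is bounded for each $\beta>0$ if and only if $\gamma\ge1/3$.

## IV. CONCLUDING REMARKS

Nonsmoothness at zero and strict concavity do not suffice for the isotropic energy (1) to segment an image. Unbounded curvature of $\varphi$ at zero is what removes smooth variation. Within the scale H3, curvature of order at least $t^{-1/3}$ is what bounds the number of gray levels. The PFs $t^p$ meet both requirements. The finite-curvature hypothesis adopted in [12] for computation rules out both, although a compact forward operator still removes the smooth variation.

Some questions remain. Theorems 1 and 2 do not cover arbitrary local minimizers, and they give no data-independent lower bound on contrasts. The examples of Section III use periodic boundary conditions, whereas [12] sets the boundary differences to zero. For $0<\gamma<1/3$, we have not decided whether a single datum can produce infinitely many gray levels.

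## APPENDIX

When $\alpha<\infty$, we write

$$\chi(t)=\alpha t-\varphi(t)=\int_0^t(t-s)\kappa(s)\,ds,\qquad\text{so that}\qquad \tfrac12\kappa(t)t^2\le\chi(t)\le\tfrac12\kappa_0t^2 .$$

### A. Proof of Lemma 1

Let $q$ be smooth, positive on a bounded open interval and zero elsewhere, with $\int q^2=1$. For $0<\varepsilon\le1$, use $F(s)=\int_{-\infty}^{\varepsilon s}q^2$ in (3). Then $F(s+\nu_j)-F(s)=\varepsilon V_j(\varepsilon s)$, where

$$V_j=\nu_jm_j,\qquad m_j(y)=\int_0^1q^2(y+\tau\varepsilon\nu_j)\,d\tau .$$

Since $|V|\le\|q\|_\infty^2$, we obtain

$$\psi(\delta,\nu)\le\alpha\delta\int|V|-\tfrac12\kappa\big(\|q\|^2_\infty\delta\varepsilon\big)\,\delta^2\varepsilon\int|V|^2 .\tag{9}$$

Put $a=\nu\cdot V=\sum_j\nu_j^2m_j\ge0$ and $V^\perp=V-a\nu$. We have $\int a=1$. The supports are uniformly bounded, so $\int|V|^2\ge c>0$.

Let $L=\|q'\|_\infty$. Then $|\sqrt{m_j}-q|\le L\varepsilon$, and hence

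$$|V^\perp|^2\le\sum_j\nu_j^2\big(m_j-\min_km_k\big)^2\le16L^2\varepsilon^2a .$$

Where $V\ne0$ we have $|V|-a=|V^\perp|^2/(|V|+a)$. Thus $0\le|V|-a\le8L^2\varepsilon^2$ everywhere, and

$$\int|V|\le1+C\varepsilon^2\quad\text{uniformly in }\nu .\tag{10}$$

Letting $\varepsilon\to0$ in (9) shows that $G\ge0$. Convexity of $G$ follows from concavity of $\psi$.

For ii), take $\varepsilon=b\sqrt\delta$. Then (9) and (10) give $G\ge(cb^{2/3}-Cb^2)\delta^2$, and it suffices to fix $b$ small.

For i), note that $m_j=q^2+\varepsilon\nu_jqq'+O(\varepsilon^2)$. Therefore $(|V|-a)/\varepsilon^2\to\frac12P(\nu)^2q'^2$ almost everywhere, and this convergence is dominated. Taking $\varepsilon=b\delta$ in (9), we find

$$\liminf_{\delta\searrow0}\frac{G}{\delta^3}\ge\frac{\kappa_0b}2\int q^4-\frac{\alpha P(\nu)^2b^2}2\int q'^2 .$$

Let $q$ tend in $H^1(\mathbb R)$ to $2^{-1/2}\operatorname{sech}$, the extremal function of [14]. Both integrals tend to $1/3$. Taking the supremum over $b>0$ gives i). ∎

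### B. A Comparison Inequality

The proof of [12, Th. 2] uses the fact that multiplying an image by a constant preserves the direction of every discrete gradient. We apply this observation separately near each point of an edge. The localization follows the standard blow-up and gluing methods [2], [6].

Fix a subsequence with $\hat f_n\to u$, and put $t_i=|\mathrm D_i\hat f_n|$. Let $\mu^n[a]$ be the measure with mass $h^{d-1}a_i$ at $hi$. If $v_n\to v$ in $L^1$, then $\mu^n[\mathrm Dv_n]\to Dv$ as distributions. Consequently,

$$\text{every weak limit of }\mu^n[\,|\mathrm Dv_n|\,]\text{ dominates }|Dv|.\tag{11}$$

*1) Notation.* Let $\Sigma_s$ be the set of points of the reduced boundary $\partial^*\{u>s\}$ at which $u$ is approximately continuous. We have $u=s$ on $\Sigma_s$, so these sets are disjoint. Up to an $\mathcal H^{d-1}$-null set, $\Sigma_s=\partial^*\{u>s\}\setminus S_u$. The coarea formula [1, Th. 3.40] gives

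$$|\tilde Du|(A)=\int_0^1\mathcal H^{d-1}(\Sigma_s\cap A)\,ds,\tag{12}$$

and for almost every $s$ the normal to $\Sigma_s$ is $\nu_u$.

Concavity gives $\varphi(\lambda t)\le\max(1,\lambda/\lambda')\,\varphi(\lambda't)$. Hence, after extraction for rational $\lambda$, the measures $\mu^n[\varphi(\lambda t)]$ converge weakly to measures $\mu_\lambda$ for all $\lambda\ge0$. Let $\omega$ be the volume of the unit ball of $\mathbb R^{d-1}$. Differentiating with respect to $|Du|$, we see that

$$p(x,\lambda)=\lim_{r\to0}\frac{\mu_\lambda(\overline B_r(x))}{\omega r^{d-1}}$$

exists for $\mathcal H^{d-1}$-almost every $x\in S_u$ and all $\lambda\ge0$. It is concave in $\lambda$. Integrals over $S_u$, $S_v$ and $\Sigma_s$ are taken with respect to $\mathcal H^{d-1}$.

*2) Lower bound.* We claim that

$$\mu_1(\Omega)\ge\alpha|\tilde Du|(\Omega)+\int_{S_u}p(x,1),\tag{13}$$

with the convention $\infty\cdot0=0$.

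Partition $[0,1]$ into intervals $K$ of length $\delta$, and let $\pi_K$ denote clipping to $K$. We have $|\mathrm D_i\pi_K\hat f_n|\le\min(t_i,\sqrt d\,\delta)$. Hence

$$\varphi(t_i)\ge\alpha_\delta|\mathrm D_i\pi_K\hat f_n|,\qquad \alpha_\delta=\frac{\varphi(\sqrt d\,\delta)}{\sqrt d\,\delta}.$$

By (11), $\mu_1\ge\alpha_\delta|\tilde Du|$ on $\{u\in\operatorname{int}K\}\setminus S_u$. By (12), these disjoint sets carry all of $|\tilde Du|$. Adding the mass of $\mu_1$ on $S_u$ and letting $\delta\to0$ proves (13).

*3) Upper bound.* Let $v\in BV(\Omega;[0,1])$ take finitely many values. On $S_v$, define

$$c_v=\begin{cases}\psi([v],\nu_v)&\text{off }S_u,\\ \min\{\psi([v],\nu_v),\ p(x,[v]/[u])\}&\text{on }S_u.\end{cases}$$

We claim that there are $v_n\in[0,1]^I$ such that

$$v_n\to v\text{ in }L^2,\qquad\limsup_n\Phi_n(v_n)\le\mathcal C(v):=\int_{S_v}c_v .\tag{14}$$

Let $\tau$ be the restriction of $\mathcal H^{d-1}$ to $S_v$. It is a finite measure. Constants in this step may depend on $v$. Fix small $\eta,\varepsilon>0$. For $\tau$-almost every $x$ and every sufficiently small ball $O=\overline B_r(x)$, there are $b_n\in[0,1]^I$ with

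$$\limsup_n\int_O|b_n-v|\le\varepsilon r^d,\qquad \limsup_n\mu^n[\varphi(|\mathrm Db_n|)](O)\le\int_O(c_v+\varepsilon)\,d\tau.\tag{15}$$

To see this, take $x$ to be a Lebesgue point of $c_v$ with $\tau(\overline B_r(x))\sim\omega r^{d-1}$. There are two cases.

- If $c_v(x)=\psi([v],\nu_v)$, take a nearly optimal $F$ in (3). Set $b_{n,i}=v^-+[v]F(\nu_v\cdot(i+y-x/h))$ near $O$, with the traces and the normal evaluated at $x$. The average of the energy over $y\in[0,1]^d$ is at most $\omega(r+\sqrt d\,h)^{d-1}$ times the integral in (3). So a suitable $y=y_n$ gives (15).
- Otherwise $x\in S_u$, and we may assume $\nu_v=\pm\nu_u$, since this holds almost everywhere on $S_u\cap S_v$. Let $A$ be the affine map that sends the traces of $u$ at $x$ to the corresponding traces of $v$. Let $b_n$ be $A(\hat f_n)$ clipped to $[0,1]$. Then $|\mathrm D_ib_n|\le([v]/[u])t_i$ and $\int_O|A(u)-v|=o(r^d)$, which gives (15).

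For small $r$ we also have $r^{d-1}\le C\tau(O)$ and $\tau(O\setminus B_{(1-4\eta)r}(x))\le C\eta\,\tau(O)$. By the Vitali–Besicovitch theorem, finitely many disjoint balls of this kind cover $S_v$ up to $\tau$-measure $\eta$.

Away from the balls we use the samples $a_{n,i}=v(h(i+y))$. Since $v$ takes finitely many values, $\varphi(|\mathrm D_ia_n|)\le C|\mathrm D_ia_n|$. The integral of $|v(\cdot+he_j)-v|$ over a set is at most $h$ times the $|Dv|$-measure of its $h$-neighborhood. Averaging over $y\in[0,1]^d$ and using Markov's inequality, we can therefore choose $y=y_n$ with two properties. First, $a_n\to v$ in $L^1$. Second, for large $n$, the energy of $a_n$ outside the concentric balls of radii $(1-3\eta)r$ is at most $C\eta$.

In each ball, choose a radius $\rho\in[(1-2\eta)r,(1-\eta)r]$. Let $v_n=b_n$ at the grid points of $B_\rho(x)$, and let $v_n=a_n$ at all remaining grid points. If the stencil of $i$ is cut by one of the spheres, subadditivity of $\varphi$ gives

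$$\varphi(|\mathrm D_iv_n|)\le\varphi(|\mathrm D_ia_n|)+\varphi\Big(d\sum_k|a_{n,k}-b_{n,k}|\Big),$$

where $k$ runs over the stencil. For uniformly random $\rho$, a given stencil is cut with probability at most $Ch/(\eta r)$. By Jensen's inequality and (15), we can choose $\rho=\rho_n$ so that the last terms contribute at most $C\eta^{-1}r^{d-1}\varphi(C\varepsilon)$ to $\Phi_n$, for large $n$. Summing over the balls,

$$\limsup_n\Phi_n(v_n)\le\mathcal C(v)+C\big(\varepsilon+\eta+\eta^{-1}\varphi(C\varepsilon)\big),\qquad \limsup_n\|v_n-v\|_{L^1}\le C\varepsilon .$$

Let $\varepsilon\to0$ and then $\eta\to0$. A diagonal choice proves (14).

*4) Random competitors.* From $J_n(\hat f_n)\le J_n(v_n)$ and H2, we get

$$\beta\big(\mu_1(\Omega)-\mathcal C(v)\big)\le\liminf_n\big(\|H_nv-g_n\|^2-\|H_nu-g_n\|^2\big).$$

Now let $v$ be random with $\mathbb Ev=u$. The terms linear in $v-u$ have mean zero. Fatou's lemma and (13) give

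$$\beta\Big(\alpha|\tilde Du|(\Omega)+\int_{S_u}p(x,1)-\mathbb E\,\mathcal C(v)\Big)\le\liminf_n\mathbb E\|H_n(v-u)\|^2\le\mathbb E\|v-u\|^2 .\tag{16}$$

The data no longer appear in this inequality.

### C. Proof of Theorem 1

If $\alpha=\infty$, then (13) gives $\tilde Du=0$. We therefore assume $\alpha<\infty$, and apply (16) to dithered quantizations of $u$ (see [9] for dithering).

Let $\zeta\in\mathcal C_c^1((0,1))$ with $0\le\zeta<1$. Let $\Theta(t)=\frac12-(t-\lfloor t\rfloor)$, and let $\vartheta,\vartheta'$ be independent and uniform on $[0,1)$. For $\delta>0$ and an integer $L\geq1$, set

$$T(s)=s+\delta\,\zeta(s)\,\Theta(s/\delta-\vartheta),\qquad Q(s)=\frac{\lfloor Ls+\vartheta'\rfloor}L,\qquad R=Q\circ T .$$

For small $\delta$, the map $T$ is increasing and fixes $0$ and $1$. It jumps by $\delta\zeta(s)$ at each $s\in\delta(\vartheta+\mathbb Z)$. The map $R$ is a nondecreasing step function into $[0,1]$, and $\mathbb ER(s)=s$.

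Let $s_k$ be the jump points of $R$ and $\delta_k$ its jumps. For every nonnegative Borel function $\ell$,

$$\mathbb E\sum_k\delta_k\,\ell(s_k)=\int_0^1\ell(s)\,ds.\tag{17}$$

In particular, the $s_k$ almost surely avoid any given null set. So $v=R(u)$ is almost surely in $BV(\Omega)$.

On $S_u$ we have $\mathbb E[v]=[u]$, where we put $[v]=0$ off $S_v$. By concavity, the expected contribution of $S_u$ to $\mathcal C(v)$ is at most

$$\int_{S_u}\min\{p(x,1),\psi([u],\nu_u)\}.$$

The remaining contribution is

$$\sum_k\int_{\Sigma_{s_k}}\big(\alpha\delta_k-G(\delta_k,\nu_u)\big).$$

By (12) and (17), its first part has mean $\alpha|\tilde Du|(\Omega)$. In the second part, $G\ge0$ allows us to keep only the jump points of $T$. These occur with density $1/\delta$. At such a point $s$, the jump of $R$ has conditional mean $\delta\zeta(s)$, and $G$ is convex. Inserting these bounds in (16) and letting $L\to\infty$, we get

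$$\beta\int_{S_u}\big(p(x,1)-\psi([u],\nu_u)\big)_++\frac\beta\delta\int_0^1\!\!\int_{\Sigma_s}G(\delta\zeta(s),\nu_u)\,ds\le\frac{\delta^2}{12}\int_\Omega\zeta(u)^2 .\tag{18}$$

For later use, the choice $\zeta=0$ shows that

$$p(x,1)\le\psi([u],\nu_u)\quad\text{almost everywhere on }S_u .\tag{19}$$

Divide (18) by $\delta^2$ and let $\delta\to0$. Lemma 1 and Fatou's lemma give

$$12\beta\int_0^1\zeta(s)^3\int_{\Sigma_s}\Gamma(\nu_u)\,ds\le\int_\Omega\zeta(u)^2 .\tag{20}$$

Let $\zeta$ increase to the indicator of $(a,b)$ and use (12). This proves i) and ii).

For iii), the first inequality in (16) allows us to replace the right side of (18) by

$$\delta^2\,\mathbb E\big\|H\big(\zeta(u)\Theta(u/\delta-\vartheta)\big)\big\|^2 .$$

Let $\mathcal N\subset[0,1]$ be a Lebesgue null set that carries the singular part $\mathfrak m$ of the distribution of $u$. On $\{u\notin\mathcal N\}$, the functions $\zeta(u)\Theta(u/\delta-\vartheta)$ tend weakly to zero in $L^2$ as $\delta\to0$. Indeed, $\Theta$ is periodic with mean zero, and the distribution of $u$ on that set is absolutely continuous.

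Since $H$ is compact with norm at most one, (20) now holds with right side $\int\zeta^2d\mathfrak m$. Since $\Gamma\ge c>0$, a positive multiple of the measure $\mathcal H^{d-1}(\Sigma_s)\,ds$ is dominated by the singular measure $\mathfrak m$. It is therefore zero, and (12) gives $\tilde Du=0$. ∎

### D. Proof of Theorem 2

Constants here depend only on $\varphi$ and $d$. By Theorem 1, $\tilde Du=0$. Hence $\mathcal H^{d-1}(\Sigma_s)=0$ for almost every $s$.

*1) Uniform concavity of the edge cost.* We have $\varphi(t)\ge\int_0^ts\kappa(s)\,ds\ge ct^{2-\gamma}$ on $[0,\sqrt d]$. So we may assume that $\mu^n[t^{2-\gamma}]$ converges weakly. Let $r(x)$ be the density of its limit on $S_u$. We claim that

$$r\ge c\,[u]^2 .\tag{21}$$

If $\gamma\ge1$, then $t^{2-\gamma}\ge ct$ on $[0,\sqrt d]$. By (11), $r\ge c[u]\ge c[u]^2$.

If $1/3\le\gamma<1$, then $\alpha<\infty$ and $\alpha t\le\varphi(t)+Ct^{2-\gamma}$. Using (11), (19) and Lemma 1 ii) in turn,

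$$Cr\ge\alpha[u]-p(x,1)\ge G([u],\nu_u)\ge c[u]^2 .$$

This proves (21).

For $|\lambda|\le1/2$ and $0<t\le\sqrt d$,

$$\varphi(t)-\tfrac12\big(\varphi(t+\lambda t)+\varphi(t-\lambda t)\big)\ge\tfrac12\lambda^2t^2\kappa(2t)\ge c\lambda^2t^{2-\gamma}.$$

Passing to densities and using (21), we obtain

$$p(x,1)-\tfrac12\big(p(x,1+\lambda)+p(x,1-\lambda)\big)\ge c\lambda^2[u]^2 .\tag{22}$$

*2) Gray levels.* Let $\xi$ be $\frac12$-Lipschitz on $[0,1]$, with $\xi(0)=\xi(1)=0$. Apply (16) to $v=Q(u\pm\xi(u))$, where $Q$ is as in Appendix C and the sign is an independent fair choice. Identity (17) still holds, so almost surely $v$ has no cost off $S_u$. On $S_u$, use Jensen's inequality for $Q$ and then (22). Letting $L\to\infty$ gives

$$c\beta\int_{S_u}\big(\xi(u^+)-\xi(u^-)\big)^2\le\int_\Omega\xi(u)^2 .\tag{23}$$

By homogeneity, (23) holds for every Lipschitz $\xi$ vanishing at $0$ and $1$.

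Let $\xi$ increase to the indicator of $(a,b)$, and put $A=\{a<u<b\}$. For almost all $a<b$, the set $A$ has finite perimeter. Moreover, up to a null set, $\partial^*A$ consists of the points of $S_u$ with exactly one trace in $(a,b)$. Fatou's lemma gives

$$c\beta\operatorname{Per}(A)\le|A| .\tag{24}$$

On the torus, $\operatorname{Per}(A)\ge c|A|^{1-1/d}$ whenever $|A|\le\frac12$. Hence (24) implies

$$|A|=0\qquad\text{or}\qquad|A|\ge m_0:=\min\{\tfrac12,c\beta^d\}.$$

Every point of $(0,1)$ in the support of the distribution of $u$ is therefore an atom of mass at least $m_0$. So $u$ takes at most $2+1/m_0$ values.

*3) Regions.* Let $0<s<1$. Let $A\subset\{u=s\}$ have finite perimeter, with $\partial^*A\subset S_u$ up to a null set. Apply (16) and (22) to $v=u\pm\varepsilon1_A$, with $\varepsilon$ small. This gives (24) for $A$.

The property $\partial^*A\subset S_u$ holds for $\{u=s\}$ itself. It is inherited by both parts of any splitting with additive perimeters. All parts have measure at least $m_0$, so repeated splitting stops. It leaves at most $1/m_0$ indecomposable regions in total, each satisfying (24). ∎

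### E. Proof of Lemma 2

Write $f=\hat f_n$, and evaluate smooth fields at $hi$. Recall that $\langle t\rangle$ is bounded. We have

$$|w|\le M,\qquad t\le2\sqrt d\,M,\qquad \mathrm DU_n=h\nabla U+O(h^2).$$

Put $e=t-z\cdot\mathrm Df$, so that $B=\langle e\rangle$. Decompose $\mathrm Df=a\nu+y$ with $y\perp\nu$. Since $|Z|\le1$, we have $t-|a|\le e$. Hence

$$|y|^2\le2te .\tag{25}$$

Let $m$ be the projection of $(\nu_j^2)_j$ onto $\nu^\perp$, divided by $P(\nu)^2$. Then

$$m\cdot\nu=0,\qquad\sum_jm_j\nu_j^2=1,\qquad|m|=1/P(\nu).$$

The starting point is the exact identity

$$(\mathrm D^jw)^2=\mathrm D^j(w^2)-2w\,\mathrm D^jw .$$

Multiply it by $m_j$, and sum over $j$ and over the grid. The three terms are treated as follows.

- We have $(\mathrm D^jw)^2=(\mathrm D^jf)^2+O(ht+h^2)$, and $\sum_jm_j(\mathrm D^jf)^2\ge t^2-Ct|y|$.
- Summation by parts gives $|\langle m\cdot\mathrm D(w^2)\rangle|\le C\|\nabla\nu\|_\infty\|w\|^2$.
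- Since $m\cdot\nabla U=0$, we have $m\cdot\mathrm Dw=m\cdot y+O(h^2)$.

With (25) and the Cauchy–Schwarz inequality, these give

$$X\le\sqrt{8B\,\langle|m|^2w^2t\rangle}+C\sqrt{MXB}+C\|\nabla\nu\|_\infty\|w\|^2+O(h).\tag{26}$$

To estimate $\langle|m|^2w^2t\rangle$, write $t=e+z\cdot\mathrm DU_n+z\cdot\mathrm Dw$. The first term contributes at most $CM^2B$. The second contributes at most $\Lambda\|w\|^2+O(h)$. For the third, use

$$w^2\mathrm D^jw=\tfrac13\mathrm D^j(w^3)-w(\mathrm D^jw)^2-\tfrac13(\mathrm D^jw)^3,$$

and sum the first term on the right by parts. The contribution is at most $CM\|w\|^2+CMX+O(h)$. Altogether,

$$\langle|m|^2w^2t\rangle\le(\Lambda+CM)\|w\|^2+CM^2B+CMX+O(h).$$

Insert this in (26), and use

$$C\sqrt{MXB}\le\eta X+C_\eta MB,\qquad\sqrt{B\cdot O(h)}\le MB+O(h/M).$$

Since $M\ge\|U-\frac12\|_\infty>0$, the last error is $O(h)$. This proves (6). ∎

### F. Proof of Theorem 3

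We begin with an inequality that needs only $\alpha<\infty$. By (5) and summation by parts,

$$\|\hat f_n-g_n\|^2-\|U_n-g_n\|^2=\|w\|^2-\beta\alpha\langle z\cdot\mathrm Dw\rangle+O(h).$$

Also, $\Phi_n(\hat f_n)=\alpha\langle t\rangle-\langle\chi(t)\rangle$, and $\Phi_n(U_n)\le\alpha\langle z\cdot\mathrm DU_n\rangle+O(h)$. So $J_n(\hat f_n)\le J_n(U_n)$ yields

$$\|w\|^2+\beta\alpha B\le\beta\langle\chi(t)\rangle+O(h).\tag{27}$$

Now use $\chi(t)\le\kappa_0t^2/2$. Since $\hat f_n$ takes values in the range of $g$, Lemma 2 applies with $M=CM_0$ when $M_0$ is small. Put $W=\|w\|$ and $Y=\sqrt{\beta\alpha B}$. From (6), (7), (27) and $\beta\le M_0$, we obtain

$$(1-\eta)(W^2+Y^2)\le2\sqrt{\theta+CM_0}\;WY+C_\eta M_0(W^2+Y^2)+O(h),$$

where $C$ and $C_\eta$ do not depend on $U$ or $\beta$.

Choose $\eta$ with $\sqrt\theta<1-\eta$, and then choose $M_0$ small. It follows that $W^2+Y^2=O(h)$, which proves the first assertion. By (6), we also get $X=O(h)$.

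The mean of the numbers $nt_i$ over the grid is $\langle t\rangle$. By (11), it is at least $c_1:=\frac12|DU|(\Omega)>0$ for large $n$. Their mean square is $X/h\le C_1$. The terms smaller than $c_1/4$ contribute at most $c_1/4$ to the mean, and so do the terms larger than $4C_1/c_1$. The remaining terms therefore make up a fraction at least $c_1^2/(8C_1)$ of the grid. This is (8). ∎

### G. Proof of Theorem 4

The hypothesis gives $\alpha<\infty$ and $\chi(t)=o(t^{5/3})$. Let $\sigma\le\beta$, $f=\hat f_n$, and $M=\|f-\frac12\|_\infty+\sigma$. Then $M\le C\beta$. The constants $c,C,C_1$ below do not depend on $\beta$, $\sigma$ or $n$.

*1) A bound on $M$.* We first show that

$$M\le C_1(\|w\|+\sigma).\tag{28}$$

The function $r\mapsto|\mathrm D_i\min(f,r)|$ is Lipschitz and nondecreasing. Its derivative is at least one, almost everywhere, when $f_i>r>f_{i+e_j}$ for some $j$. Each periodic grid line leaves $\{f>r\}$ as often as it enters it. So, for almost every $r$, the number of such pixels $i$ is at least $\operatorname{Per}(\{f>r\})/(2dh^{d-1})$.

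Let $\frac12\le s<\max f$, and compare $f$ with $\min(f,s)$. We have $\varphi'\ge\varphi'(\sqrt d)>0$ on $(0,\sqrt d]$. We also have $|r-g_n|\le C\beta$ for $r\in[s,\max f]$. Minimality gives

$$c\beta\int_s^{\max f}\operatorname{Per}(\{f>r\})\,dr\le C\beta\int_s^{\max f}|\{f>r\}|\,dr .$$

By the isoperimetric inequality, this is impossible unless $|\{f>s\}|\ge c$. Hence $(\max f-\frac12)_+\le C\|f-\frac12\|$. The minimum of $f$ is treated in the same way, and (28) follows.

*2) Conclusion.* Put

$$\varepsilon(M)=\sup\big\{\chi(t)t^{-5/3}:0<t\le2\sqrt d\,M\big\}.$$

This function is nondecreasing and tends to zero with $M$. Considering separately $t\le M^{3/2}$ and $t>M^{3/2}$, we see that

$$t^{5/3}\le Mt+M^{-1/2}t^2 .$$

Summation by parts gives $\langle t\rangle=B+\langle z\cdot\mathrm Df\rangle\le B+CM$. Here $\nu$ is constant, $\Lambda\le CM$ and $\|w\|\le M$. So Lemma 2 gives

$$M^{-1/2}X\le C(B+M^2)+O(h).$$

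Thus (27) becomes

$$\|w\|^2+\beta\alpha B\le C\beta\,\varepsilon(M)(B+M^2)+O(h).$$

For small $\beta$, the term in $B$ on the right is absorbed, which leaves

$$\|w\|^2\le C\varepsilon(M)M^2+O(h).\tag{29}$$

Since $\varepsilon(M)\le\varepsilon(C\beta)$ is small, (28) and (29) imply $M\le3C_1\sigma$ for large $n$. Letting $n\to\infty$ in (29), we obtain

$$\|u^\sigma-\tfrac12-\sigma U_0\|\le C\sigma\sqrt{\varepsilon(3C_1\sigma)}=o(\sigma).$$

Finally, the functions with at most $N$ values form a closed subset of $L^2(\Omega)$, and the smooth nonconstant function $U_0$ lies in none of these sets. Hence the number of values of $u^\sigma$ tends to infinity. ∎
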